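\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\QEDA}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Data Caps and Pay-As-You-Go Pricing under Competition among Congested Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Internet service providers (ISPs) sell plans with a data cap. Wang, Ma and Xu showed, for independent demands and power-law values, that a single provider facing a free and passive competitor does best to drop the cap and charge per unit. We study what remains of this conclusion when any number of providers charge their users and all of them are congestible. We keep the exponential congestion model and allow all continuous non-decreasing tariffs. We prove four results. 1) For every user population with a density, the equilibrium congestion is unique. 2) Suppose that demand and value are independent and values have a regular non-decreasing density. Against pay-as-you-go rivals, a tariff can beat pay-as-you-go only if it stops some users at a cap and its provider is larger than some more congested rival. 3) In a duopoly under the same assumptions, an explicit index decides whether the higher-priced provider can earn more from the same traffic, and whenever it can, one small data cap suffices. When its price is a best response, this happens exactly when it carries more traffic than it would as a monopolist. 4) Under arbitrary correlation, when $N$ equal providers share a fixed capacity, every coarse correlated equilibrium loses $O(\sqrt{\log N/N})$ welfare, and the demand suppressed by caps tends to zero.
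\end{abstract}

\section{Introduction}
A typical data plan has a monthly fee, an allowance called the data cap, and a charge for each unit above the allowance. Providers describe the cap as a way to manage congestion, while critics see it as an exercise of market power. To judge between these views, one needs to know which providers gain from a cap, and whether the gain survives competition.

Wang, Ma and Xu \cite{wmx} built a model for this question. Users differ in how much data they want and in what a unit is worth to them, and each network slows down as its load grows. Their main finding is that pay-as-you-go pricing is optimal among capped plans. Although their model has many providers, their pricing theorems concern one provider, whose only competitor is free and has a fixed level of congestion. They also report that their earlier analysis of optimal pricing under competition \cite{wmx2} does not hold in general. Even uniqueness of the market equilibrium is proved in \cite{wmx} only for one provider.

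Competition introduces two new forces. First, a provider that attracts users relieves the networks they leave, so its tariff changes the quality of its rivals. Second, a fast provider can use a cap to imitate a slow one and compete for low-value users. In this paper we determine the effect of these forces, for arbitrary tariffs and the congestion model of \cite[Assumption 4]{wmx}. Our results are as follows.

\begin{itemize}
\item We prove that a market equilibrium exists and that its congestion levels are unique, for any number of providers and any population with a density, when users break ties in favor of lower congestion (Theorem \ref{thm:unique}).

\item We identify the providers that should use pay-as-you-go (Theorem \ref{thm:payg}). Let demand and value be independent, let values have a regular non-decreasing density, and let the rivals charge per unit. Then tariffs that cap nobody, such as flat rates and volume discounts, never beat pay-as-you-go. For a provider no larger than its rivals, no tariff does. With equal capacities, every pure Nash equilibrium in per-unit prices is therefore an equilibrium in arbitrary tariffs.

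\item We show that the conclusion of \cite{wmx} can reverse for a larger provider. In a duopoly under the same assumptions, we give a necessary and sufficient condition for the higher-priced provider to earn more from its load than pay-as-you-go does. When the condition holds, an ordinary plan with a small cap earns more (Theorem \ref{thm:cap}). This can happen at a price equilibrium with uniform values (Proposition \ref{prop:examples}).

\item We show that many small providers make caps negligible, whatever the correlation between demand and value. In every coarse correlated equilibrium, welfare approaches the optimum at an explicit rate, and expected utilities approach those of a pay-as-you-go market (Theorem \ref{thm:large}).
\end{itemize}

Under the assumptions of Theorem \ref{thm:payg}, a cap that is profitable against pay-as-you-go rivals is thus evidence of an advantage in size. We do not claim that pure equilibria always exist, or that every equilibrium among finitely many equal providers is pay-as-you-go.

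\section{Related Work}
The closest work is \cite{wmx}. We take its user model, and our averaging over demands develops its idea of demand-based pricing. Its theorem covers value distributions $v^\beta$ for all $\beta>0$ and a free provider with fixed congestion. Our Theorem \ref{thm:payg} covers $\beta\ge1$ and congestible rivals, and its conclusion fails for $\beta<1$. Devanur \textit{et al.} \cite{dhp} studied the same preferences for a monopolist without congestion.

Price competition among congested providers has mostly been studied with a prescribed form of tariff. Reitman \cite{reitman} showed that it differentiates quality, Ma \cite{ma} analyzed pay-as-you-go providers, and Gibbens \textit{et al.} \cite{gms} asked whether duopolists offer several service classes. Essegaier \textit{et al.} \cite{egz} compared flat, usage-based and two-part prices under capacity constraints. Wang, Gao and Huang \cite{wgh} studied a duopoly of capped plans with exogenous caps and qualities. Here the whole tariff is chosen, and every quality is endogenous.

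The cap in Theorem \ref{thm:cap} is a damaged good \cite{dm} used as a fighting brand. Johnson and Myatt \cite{jm} linked fighting brands to an incumbent's expansion of output, under quantity competition with fixed qualities. Our decomposition of usage into levels is their upgrades approach, combined with the payment identity of Myerson \cite{myerson}. Chao \cite{chao} found a different strategic use of three-part tariffs, in a model without congestion where a buyer may purchase from both firms.

Efficiency in congested markets has been studied for price-taking providers \cite{mv} and for oligopolists that each set one price \cite{ao,jwv}. The proof of Theorem \ref{thm:large} follows the practice of bounding welfare through fixed deviations \cite{rough,feldman}. Its new ingredient is a bound on one provider's influence that holds for arbitrary rival tariffs.

\section{Model}
\subsection{Users and Tariffs}
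A user has a desirable demand $u$ and a value $v$ per unit of data. There are $N$ providers. Provider $j$ has capacity $c_j>0$, data load $d_j$ and congestion $q_j$.

\begin{assumption}\label{as:model}
Types $(u,v)$ follow a probability measure $\mu$ that has a density on $[0,1]^2$. Congestion is $q_j=d_j/c_j$. A user of provider $j$ can consume at most $us_j$, where $s_j\triangleq e^{-q_j}$ is the provider's speed.
\end{assumption}

A \emph{tariff} is a continuous non-decreasing function $T:[0,1]\to[0,\infty)$. The plans of \cite{wmx} are $T(y)=f+p(y-g)^+$, with cap $g$, lump-sum fee $f$ and per-unit fee $p$. \emph{Pay-as-you-go} (PAYG) at price $p$ is $T(y)=py$. Finite menus of such plans are also tariffs.

A user either abstains and gets zero, or chooses a provider $j$ and a usage $0<y\le us_j$ and gets $vy-T_j(y)$. We write $U(u,v)$ for her maximal utility. We call a subscriber \emph{capped} if $y<us_j$, that is, if the tariff stops her before the network does.

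\subsection{Congestion and Equilibrium}
\begin{definition}\label{def:eq}
Given the tariffs, a market equilibrium is a vector $\bq$ together with a measurable choice for each user, such that almost every user maximizes her utility at $\bq$ and the total usage at each provider $j$ is $c_jq_j$. A user with several optimal providers chooses a least congested one. Remaining ties may be split arbitrarily.
\end{definition}

We denote by $R_j$ the total payment to provider $j$.

\begin{theorem}\label{thm:unique}
Under Assumption \ref{as:model}, for any number of providers and any tariffs, a market equilibrium exists. All market equilibria have the same vector $\bq$.
\end{theorem}

By Theorem \ref{thm:unique}, the tariffs determine all loads and utilities. The same proof limits how much one provider can benefit users, including those whom it helps only by relieving their networks.

\begin{proposition}\label{prop:influence}
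Under Assumption \ref{as:model}, suppose that provider $i$ alone switches to a PAYG price, after which its congestion is $q_i'$ and utilities change from $U$ to $U'$. Then
\[
\int (U'-U)^+\,d\mu\le 2c_iq_i'e^{q_i'} .
\]
\end{proposition}

\section{Revenue-Optimal Pricing}
In this section we ask how a provider should respond to PAYG rivals.

\begin{assumption}\label{as:values}
Demand and value are independent. The distribution function $F$ of values has a continuous non-decreasing density $F'$, positive on $(0,1]$. It is regular in the sense that $v+F(v)/F'(v)$ is strictly increasing.
\end{assumption}

This includes $F(v)=v^\beta$ for all $\beta\ge1$, and allows any density of demands. In this section and its proofs, loads, capacities and revenues are divided by the mean demand, which leaves congestion unchanged. We define
\[
n_j\triangleq d_j/s_j=c_jq_je^{q_j},\qquad r(n)\triangleq F^{-1}(1-n).
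\]
When no subscriber of $j$ is capped, $n_j$ is its market share weighted by demand.

\subsection{Optimality of Pay-As-You-Go}
A tariff is \emph{effectively PAYG} in an equilibrium if almost all its subscribers are uncapped and pay one common price per unit.

\begin{theorem}\label{thm:payg}
Under Assumptions \ref{as:model} and \ref{as:values}, let provider $I$ use any tariff and let each rival $j$ use any PAYG price $p_j$. Consider a market equilibrium with $d_I>0$ in which at least one of the following holds:
\begin{enumerate}
\item[(a)] almost no subscriber of $I$ is capped;
\item[(b)] $c_I\le c_j$ for every rival $j$ with $q_j>q_I$.
\end{enumerate}
Then there is a PAYG price $p\ge R_I/d_I$ at which the equilibrium load of $I$ is at least $d_I$. One can take $p>R_I/d_I$ unless the tariff is effectively PAYG.
\end{theorem}

Theorem \ref{thm:payg} says that the provider can charge at least its former average price and lose no traffic, after the congestion of every rival has adjusted. Condition (a) holds for every concave tariff, so fixed fees and volume discounts alone are useless at any capacity. Condition (b) holds for every tariff of a smallest provider.

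\begin{corollary}\label{cor:equal}
Under Assumptions \ref{as:model} and \ref{as:values}, suppose that all capacities are equal. Every best response to PAYG rivals that carries a positive load is effectively PAYG. Every pure Nash equilibrium of the game in PAYG prices is a Nash equilibrium of the game in arbitrary tariffs.
\end{corollary}

\subsection{Supporting Prices}
Replacing a tariff by a price changes the rivals' loads, so the two markets cannot be compared user by user. We pass through an auxiliary market that keeps all loads fixed and changes the rivals' prices instead. For a vector $\bq$ with $\sum_jn_j\le1$ and a number $\sigma\ge0$, define
\begin{equation}\label{eq:support}
B_{\bq}(x)\triangleq\int_0^x r\Big(\sum_j n_j\one_{\{s_j>z\}}\Big)dz,
\qquad
P_j(\bq,\sigma)\triangleq\frac{B_{\bq}(s_j)-\sigma}{s_j}.
\end{equation}
These are the per-unit prices, possibly negative, that would produce $\bq$ if abstaining gave a user the utility $\sigma u$.

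\begin{proposition}\label{prop:average}
Under the hypotheses of Theorem \ref{thm:payg}, $\sum_jn_j\le1$, and there is $\sigma\ge0$ such that $P_j(\bq,\sigma)\le p_j$ for every rival and $P_I(\bq,\sigma)\ge R_I/d_I$. The last inequality is strict unless the tariff is effectively PAYG.
\end{proposition}

Thus PAYG would do as well as the tariff in a market with cheaper rivals and a better outside option. It remains to restore the actual prices. This step needs proof, because a rival that raises its price also becomes faster and may attract high-value users.

\begin{proposition}\label{prop:compare}
Under Assumptions \ref{as:model} and \ref{as:values}, let $\tilde\bq\ge0$ satisfy $\sum_j\tilde n_j\le1$, and let $\sigma\ge0$. If PAYG prices satisfy $p_I=P_I(\tilde\bq,\sigma)$ and $p_j\ge P_j(\tilde\bq,\sigma)$ for all $j\ne I$, then their equilibrium has $q_I\ge\tilde q_I$.
\end{proposition}

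\subsection{When a Data Cap Pays}
Consider two providers with PAYG prices $p_1>p_2>0$ and positive loads. Then $s_1>s_2$. Provider 1 serves the values above $a=r(n_1)$, provider 2 serves those in $(p_2,a)$, and
\begin{equation}\label{eq:duo}
p_2=r(n_1+n_2),\qquad p_1=p_2+(1-s_2/s_1)(a-p_2).
\end{equation}
We define the index
\[
\Gamma\triangleq F'(a)\,(a-p_2)\left(\frac1{n_1}+\frac{q_2}{(1+q_2)\,n_2}\right).
\]

\begin{theorem}\label{thm:cap}
Under Assumptions \ref{as:model} and \ref{as:values}, consider such a duopoly and keep $p_2$ fixed.
\begin{enumerate}
\item If $\Gamma\ge1$, no tariff of provider 1 with equilibrium load $d_1$ earns more than $p_1d_1$.
\item If $\Gamma<1$, then for every sufficiently small cap $g>0$ there is a plan $(g,f,p)$ with $f/g<p_2<p$ that has equilibrium load $d_1$ and earns strictly more than $p_1d_1$.
\item If $p_1$ is a best response among PAYG prices, then $\Gamma<1$ if and only if $d_1$ exceeds the load that provider 1 would choose as a monopolist.
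\end{enumerate}
Part 2 needs only independence and a value density that is continuous and positive on $(0,1]$.
\end{theorem}

At a given load, a small cap is therefore a complete test: if it cannot improve on PAYG, no tariff can. The plan sells an allowance at a rate below the rival's price. Low-value users buy it and stop at the cap, while high-value users pay the overage fee. The term involving $q_2$ accounts for the improvement of the rival's network as it loses traffic.

Theorem \ref{thm:cap} also shows that Theorem \ref{thm:payg} cannot be freed of its conditions on size and density.

\begin{corollary}\label{cor:sharp}
Under Assumptions \ref{as:model} and \ref{as:values}, the conclusion of Theorem \ref{thm:payg} holds for all tariffs of $I$ with positive load and all PAYG prices of its rivals if and only if $c_I\le c_j$ for every $j$. If instead $F'$ is continuous, positive and strictly decreasing on $(0,1]$, the conclusion can fail for two providers of equal capacity.
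\end{corollary}

Both outcomes occur at equilibrium prices.

\begin{proposition}\label{prop:examples}
Under Assumption \ref{as:model}, let $N=2$ and let values be uniform and independent of demands.
\begin{enumerate}
\item If $c_1=c_2$ is sufficiently small, the game in arbitrary tariffs has a pure Nash equilibrium in which both providers use PAYG.
\item There are capacities $c_1>c_2$ for which the game in PAYG prices has a pure Nash equilibrium from which provider 1 profitably deviates to a capped plan.
\end{enumerate}
\end{proposition}

In part 2, the users and the congestion satisfy all the assumptions under which a cap is useless in \cite{wmx}. The gain comes from competition alone.

\section{Welfare under Many Providers}
We now drop Assumption \ref{as:values} and let every provider use any tariff. Social welfare is $S\triangleq\int vy\,d\mu$. Let $S^\circ$ be its supremum over all assignments of users to providers and usages that satisfy $y\le us_j$ and $d_j=c_jq_j$, whether or not users would choose them. Let $H$ be the demand suppressed by caps, that is, the integral of $us_j-y$ over all subscribers.

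\begin{definition}
A random profile of tariffs is $\epsilon$-stable if no provider $i$ can raise its expected revenue by more than $\epsilon c_i$ by switching to a fixed PAYG price.
\end{definition}

Every pure, mixed or coarse correlated equilibrium is $0$-stable, in any game whose strategy sets include the PAYG prices. Positive $\epsilon$ covers the empirical play of providers that learn with low regret. For $\kappa\ge0$, define
\[
\psi_\kappa(v)\triangleq\sup_{z>0}\,e^{-z}(v-\kappa/z).
\]
Then $u\psi_\kappa(v)$ is a user's utility in a market that offers each congestion level $z$ at the PAYG price $\kappa/z$.

\begin{theorem}\label{thm:large}
Under Assumption \ref{as:model}, let $C=\sum_jc_j$ and $c=\max_jc_j$. For an integer $K\ge2$, put
\[
\Delta=20K^{-2}+9cK^2(1+2\ln K)+\epsilon C .
\]
For every $\epsilon$-stable profile there is $\kappa\in[0,\epsilon+1/C]$ such that
\begin{enumerate}
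\item $\E S\ge S^\circ-\Delta$;
\item $\int|\E U(u,v)-u\psi_\kappa(v)|\,d\mu\le2\Delta$;
\item $\E H\le\mu(v<\delta)+2\delta^{-1}e^{2\kappa/\delta}\Delta$ for every $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

For $\epsilon=0$, taking $K^2$ of order $(c\ln(1/c))^{-1/2}$ gives $\Delta=O(\sqrt{c\ln(1/c)})$ as $c\to0$, uniformly over populations. If $N$ equal providers share a fixed capacity, the welfare loss is $O(\sqrt{\log N/N})$, and $\E H\to0$ for each fixed population. We do not claim that this rate is tight. In such a market, a regulator can gain little total welfare by restricting the form of tariffs.

\section{Conclusions}
We studied data caps when every provider is congestible and may choose any tariff. With independent demands and a regular non-decreasing value density, no tariff improves on PAYG against PAYG rivals, unless it caps some users and its provider is larger than a slower rival. In a duopoly, we found exactly when the higher-priced provider can gain at a given load, and showed that one small cap then yields a gain. For arbitrary populations with a density, many small providers bring welfare close to the optimum and make caps negligible. It remains open to describe all equilibria among a few providers, including those in which several of them use caps.

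\appendix

\textbf{Proof of Theorem \ref{thm:unique}:} For fixed $\bq$, the function $U(u,\cdot)$ is convex, and every optimal usage is a subgradient of it. Hence almost every user has a unique optimal usage $y^*$, although she may have several optimal providers.

We first prove existence. Ignore the tie-breaking rule, allow zero usage, and add a bonus $\eta s_j$ to the utility of choosing $j$, where $\eta>0$. Each user's set of optimal options is nonempty, compact and upper hemicontinuous in $\bq$. Integration over an atomless measure preserves these properties and gives convex values \cite{aumann}. Kakutani's theorem on $\prod_j[0,1/c_j]$ therefore gives an equilibrium $\bq^\eta$.

Let $\eta\to0$ along a sequence for which $\bq^\eta\to\bq$ and the probabilities of choosing each provider converge weak$^*$ in $L^\infty(\mu)$. For almost every user, usage converges to $y^*$, and providers that are not optimal at $\bq$ are eventually not chosen. So the limit choices are optimal and generate the loads $c_jq_j$. Users with $y^*=0$ are counted as abstaining.

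To check the tie-breaking rule, suppose that $j$ and $k$ are both optimal, $y^*>0$ and $s_j<s_k$. If $y^*<us_j$, then for small $\eta$ any usage near $y^*$ gives at most $U+\eta s_j^\eta$ at $j$, whereas $y^*$ gives $U+\eta s_k^\eta$ at $k$. Hence $j$ is eventually not chosen. If $y^*=us_j$, then $y^*$ is an interior maximizer of $vy-T_k(y)$. For almost every $u$, the monotone function $T_k$ is differentiable at $us_j$, and then $v=T_k'(us_j)$. Such users form a null set.

We next prove an inequality that implies uniqueness. Consider equilibria $\bq,\bq'$ of two profiles that agree outside a set $A$ of providers. Let $\Phi'$ be the users who choose a provider in $A$ in the second equilibrium, and let $J=\{j\notin A:s_j'>s_j\}$. For each user, set $b=y/s_j$ if her first choice is $(j,y)$ with $j\in J$, and $b=0$ otherwise. Set $b'=y'/s_k$ if her second choice is $(k,y')$ with $k\in J$, and $b'=0$ otherwise. Both definitions use the first equilibrium's speeds, and $b\le u$.

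We claim that $\min(b',u)\ge b$ almost everywhere outside $\Phi'$. Only the case $b>0$, $b'\le u$ needs proof. In that case each of the user's two choices is available in both markets, so both are optimal in both markets, and $y'=y$. The tie-breaking rule gives $s_k'\ge s_j'>s_j\ge s_k$. Thus $k\in J$ and $b'\ge b$. Integrating the claim, and using $b\le u$ and $b'=0$ on $\Phi'$, we obtain
\begin{equation}\label{eq:count}
\sum_{j\in J}\frac{d_j-d_j'}{s_j}+\int(b'-u)^+d\mu\le\int_{\Phi'}u\,d\mu .
\end{equation}
Every term of the sum is positive. For $A=\emptyset$ this forces $J=\emptyset$. Exchanging the two equilibria gives $\bq=\bq'$. \QEDA

\textbf{Proof of Proposition \ref{prop:influence}:} Use (\ref{eq:count}) with $A=\{i\}$. Almost no subscriber of a PAYG provider is capped, so its right side equals $c_iq_i'e^{q_i'}$.

Outside $\Phi'$ we have $U'-U\le(b'-u)^+$. Indeed, if $b'\le u$, the second choice was available in the first market. Otherwise, reducing its usage to $us_k$ makes it available, does not raise the charge, and loses value at most $y'-us_k\le b'-u$. On $\Phi'$ we have $U'-U\le u$. Adding the two integrals proves the claim. \QEDA

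\textbf{Proof of Theorem \ref{thm:payg} and Corollary \ref{cor:equal}:} Take $\sigma$ from Proposition \ref{prop:average} and let $p=P_I(\bq,\sigma)$. Proposition \ref{prop:compare}, with the original equilibrium as $\tilde\bq$, shows that the load at price $p$ is at least $d_I$. With equal capacities, condition (b) always holds. So each tariff is weakly beaten by a PAYG price, and strictly if it has positive load and is not effectively PAYG. \QEDA

\textbf{Proof of Proposition \ref{prop:average}:} We first decompose payments. Let $\E_u$ denote expectation over demands, weighted in proportion to $u$. Call $y/u$ a user's \emph{level}. The function $V_u=U(u,\cdot)/u$ is convex and vanishes at zero, and its derivative is the level almost everywhere.

Let $n_u(x)$ be the $F$-measure of the values whose level exceeds $x$. Then $r(n_u(x))$ is non-decreasing in $x$, and
\begin{equation}\label{eq:levels}
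V_u(v)=\int_0^1\big(v-r(n_u(x))\big)^+dx .
\end{equation}
A user at level $x$ therefore pays $u\int_0^xr(n_u(z))dz$. We regard the integrand as her payment for level $z$, so that all providers together collect $\E_u[n_u(z)r(n_u(z))]$ for that level. If $j$ uses PAYG, then $V_u(v)\ge s_j(v-p_j)$. Evaluating at $v=r(n_u(s_j))$ gives
\begin{equation}\label{eq:rival}
\int_0^{s_j}r(n_u(x))\,dx\le p_js_j .
\end{equation}

Write $n(x)=\E_un_u(x)=L(x)+m(x)$, where $L(x)=\sum_{j\ne I}n_j\one_{\{s_j>x\}}$ counts the rivals' subscribers and $m(x)$ counts those of $I$. The function $m$ is non-increasing, vanishes from $s_I$ on, and has mean $n_I$ on $[0,s_I)$. In particular $n_I\le m(0)\le1-L(0)$, so $\sum_jn_j\le1$.

Next we average over demands. By Assumption \ref{as:values}, $r$ is concave and strictly decreasing, and $(1-n)r(n)$ is strictly convex. Put
\[
\xi(x)=r(n(x))-\E_ur(n_u(x))\ge0,\qquad \Xi=\int_0^1\xi,\qquad A(x)=\int_0^xr(n(z))dz .
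\]
Jensen's inequality for $(1-n)r(n)$ gives $\E_u[n_ur(n_u)]\le nr(n)-\xi$ at every level. Inequality (\ref{eq:rival}) gives
\begin{equation}\label{eq:rivalavg}
p_js_j\ge A(s_j)-\Xi .
\end{equation}
Subtract the rivals' revenues $n_jp_js_j$ from the total revenue. Since $\sum_{j\ne I}n_jA(s_j)=\int Lr(n)$ and $1-L(0)\ge n_I$, we get
\begin{equation}\label{eq:step1}
R_I\le\int_0^{s_I}m\,r(L+m)\,dx-n_I\Xi .
\end{equation}
This is strict unless $n_u(x)=n(x)$ for almost all $(u,x)$.

We then move the capped traffic to full speed. Write $B=B_{\bq}$. We claim that, for $z=0$ and for every rival's speed $z=s_j$,
\begin{equation}\label{eq:step2}
\int_0^{s_I}m\,r(L+m)\,dx\le n_I\big[B(s_I)-B(z)+A(z)\big],
\end{equation}
strictly unless $m\equiv n_I$ on $[0,s_I)$. If $m\equiv n_I$, as under condition (a), then $A=B$ and equality holds.

Otherwise condition (b) holds, and $m(0)>n_I$, so $L+n_I<1$ and $r'(L+n_I)$ is finite. Since $A-B$ is constant above $s_I$, we may replace $z$ by $\min(z,s_I)$. The left side of (\ref{eq:step2}) minus its right side is then
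\[
\int_0^z(m-n_I)\,r(L+m)\,dx+\int_z^{s_I}\big[m\,r(L+m)-n_I\,r(L+n_I)\big]dx .
\]
Because $r$ is strictly decreasing and $m\mapsto m\,r(L+m)$ is strictly concave, this is strictly less than $\int_0^{s_I}(m-n_I)\chi\,dx$, where
\[
\chi(x)=r(L(x)+n_I)+n_I\,r'(L(x)+n_I)\,\one_{\{x\ge z\}} .
\]
As $L$, $r$ and $r'$ are non-increasing, $\chi$ is non-decreasing on each side of $z$. If $z=s_j<s_I$, then $L$ drops at $z$ by at least $n_j$, and condition (b) gives $n_j\ge n_I$. With $k=L(z)+n_I$, concavity yields
\[
\chi(z-)\le r(k+n_j)\le r(k)+n_jr'(k)\le r(k)+n_Ir'(k)=\chi(z).
\]
So $\chi$ is non-decreasing on $[0,s_I)$. The function $m-n_I$ is non-increasing with integral zero. Chebyshev's integral inequality gives $\int(m-n_I)\chi\le0$, which proves (\ref{eq:step2}).

Finally, let $\sigma=\max\{0,\max_{j\ne I}[B(s_j)-p_js_j]\}$. Then $P_j(\bq,\sigma)\le p_j$ for every rival. Inequalities (\ref{eq:rivalavg})--(\ref{eq:step2}) give
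\[
R_I\le n_I[B(s_I)-\sigma]=d_IP_I(\bq,\sigma).
\]
Equality requires $m\equiv n_I$ and $n_u=n$ almost everywhere. In that case almost every subscriber is uncapped and pays $A(s_I)/s_I$ per unit. \QEDA

\textbf{Proof of Proposition \ref{prop:compare}:} The providers may be ranked differently in the two markets, so we compare the markets along cumulative capacity. Order the providers by non-increasing $\tilde q_j$, and give them consecutive half-open blocks of lengths $c_j$ in $[0,C)$, where $C=\sum_jc_j$. This defines step functions $\tilde q(w)$ and $\tilde s(w)=e^{-\tilde q(w)}$. Put
\[
\tilde t(w)=r\Big(\int_w^C\tilde qe^{\tilde q}\Big),\qquad
\tilde V(w)=\sigma+\int_0^w\tilde s\,d\tilde t,\qquad
\tilde p(w)=\tilde t(w)-\frac{\tilde V(w)}{\tilde s(w)} .
\]
Summation by parts shows that $\tilde p=P_j(\tilde\bq,\sigma)$ on the block of $j$. The function $\tilde p$ is non-decreasing, because $\tilde V\ge0$ and $\tilde s$ only jumps upward.

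Define $q,s,t,V,p$ in the same way from the actual equilibrium, with its own ordering and with $\sigma=0$. There $n_u(x)=\sum_jn_j\one_{\{s_j>x\}}$ for all $u>0$. By (\ref{eq:levels}), $V(w)$ is the utility per unit of demand at value $t(w)$, and $p(w)=p_j$ on the block of every provider with positive load. Moreover,
\begin{equation}\label{eq:sorted}
\tilde p(w)\le p(w)\quad\text{whenever }q(w)>0 .
\end{equation}
Indeed, the providers up to and including the one at $w$ have total capacity above $w$, and each satisfies $P_j(\tilde\bq,\sigma)\le p_j\le p(w)$.

Suppose that $q_I<\tilde q_I$. Let $\bar w$ be the right end of the block of $I$ in the first ordering. At $\bar w$ we have $0<\tilde V=\tilde s_I(\tilde t-p_I)<s_I(\tilde t-p_I)$. We also have $V\ge s_I(t-p_I)$, since users may choose $I$. Hence
\begin{equation}\label{eq:star}
\tilde V-V<s_I(\tilde t-t)\quad\text{at }\bar w .
\end{equation}
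Divide $[0,C)$ into finitely many pieces on which both $q$ and $\tilde q$ are constant. On each piece, $F(\tilde t)-F(t)$ has slope $\tilde qe^{\tilde q}-qe^q$. We distinguish two cases.

The first case is $\tilde t(\bar w)>t(\bar w)$. Then $q(\bar w)>0$, and (\ref{eq:sorted}) gives $p(\bar w)\ge\tilde p(\bar w)\ge p_I$. A provider that is slower than $I$ and no cheaper has no subscribers, so $s(\bar w)\ge s_I$. By (\ref{eq:star}), the function
\[
Y=V-\tilde V+s(\tilde t-t)=s(\tilde t-p)-\tilde V
\]
is positive at $\bar w$. Suppose that $Y>0$ and $\tilde t>t$ at the start of a piece to the right of $\bar w$. Then $t<1$, so $q>0$, and
\[
0<\tilde s(\tilde t-\tilde p)=\tilde V<s(\tilde t-p)\le s(\tilde t-\tilde p).
\]
Thus $\tilde s<s$ on the piece. Along it, $F(\tilde t)-F(t)$ increases and $dY=(s-\tilde s)\,d\tilde t\ge0$. At its end, $Y$ can only jump upward. Both inequalities pass to the next piece, and by induction $\tilde t(C)>t(C)$. This is impossible, since both equal one.

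The second case is $\tilde t(\bar w)\le t(\bar w)$. Let $w_0$ be the smallest point such that $\tilde t\le t$ on $[w_0,\bar w]$. We first show that $\tilde V\ge V$ at $w_0$. If $w_0=0$, this is $\sigma\ge0$. Otherwise $\tilde t=t$ at $w_0$, and $\tilde q<q$ just to its left. Then (\ref{eq:sorted}) gives $\tilde V/\tilde s\ge V/s$ in the limit from the left, where $\tilde s>s$, so again $\tilde V\ge V$. If $w_0=\bar w$, this already contradicts (\ref{eq:star}).

The curve $\{(ze^z,z):z\ge0\}$ is the graph of a concave increasing function through the origin. For $w<\bar w$, let $\theta(w)$ be the slope of its chord between $z=q(w)$ and $z=\tilde q(w)$, or of its tangent if these coincide. By concavity, $\theta$ is non-decreasing in $w$, and the intercept
\[
b=q-\theta qe^q=\tilde q-\theta\tilde qe^{\tilde q}
\]
is non-negative. Since $\tilde q\ge\tilde q_I>0$ here, it follows that $0<\theta\le\tilde s<s_I$.

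Let $Z=\tilde V-V+\theta(t-\tilde t)$ on $[w_0,\bar w)$. We have $Z(w_0)\ge0$, and $Z$ can only jump upward. Inside a piece, $t'=qe^q/F'(t)$ and $V'=q/F'(t)$, and likewise in the other market. Therefore
\[
Z'=b\left(\frac1{F'(\tilde t)}-\frac1{F'(t)}\right)\ge0 .
\]
So $Z(\bar w-)\ge0$. As $\theta<s_I$ and $t\ge\tilde t$, this contradicts (\ref{eq:star}). \QEDA

\textbf{Proof of Theorem \ref{thm:cap}:} Put
\[
n_0=n_1+n_2,\qquad \eta=\frac{q_2}{1+q_2},\qquad \nu=\frac{\eta\, n_1(a-p_2)}{n_2},\qquad \varphi=a-\frac{n_1}{F'(a)} .
\]
Then
\begin{equation}\label{eq:gamma}
n_2+\frac{c_2}{s_2}=\frac{n_2}\eta,\qquad p_2-\varphi-\nu=\frac{n_1}{F'(a)}(1-\Gamma).
\end{equation}

We first prove part 1. Take a tariff with load $d_1$ and revenue $\hat R$, under which the rival has speed $\hat s$ and load $\hat d$. We use the level decomposition from the proof of Proposition \ref{prop:average}. By (\ref{eq:rival}) and the monotonicity of $r(n_u(x))$, no user pays more than $p_2$ per unit on average for her levels below $\hat s$. If $\hat s\ge s_1$, this gives $\hat R\le p_2d_1<p_1d_1$.

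Let $\hat s<s_1$, and put $X=\int_{\hat s}^{s_1}(n_1-m(x))\,dx$. We have $X\ge0$, as $m$ is non-increasing with mean $n_1$. The concave function $nr(n)$ has slope $\varphi$ at $n_1$. So the levels above $\hat s$ earn at most $(s_1-\hat s)n_1a-\varphi X$.

On the levels below $\hat s$, provider 1 carries the load $D=n_1\hat s+X$ and earns at most $p_2D$. Its earnings there also equal the total payment for these levels minus $p_2\hat d$. The tangent to $nr(n)$ at $n_0$ then bounds them by
\[
p_2D-\frac{n_0}{F'(p_2)}W,\qquad W\triangleq D+\hat d-n_0\hat s=X+\hat d-n_2\hat s .
\]
Since $n_2\ge F'(p_2)(a-p_2)$, we have $0\le\nu\le n_0/F'(p_2)$. A convex combination of the two bounds is therefore $p_2D-\nu W$. Convexity of $\hat d=-c_2\ln\hat s$ and (\ref{eq:gamma}) give $W\ge X+(s_2-\hat s)n_2/\eta$. Adding the bounds for the two ranges of levels, the terms in $\hat s$ cancel:
\[
\hat R\le n_1\big[s_1a-s_2(a-p_2)\big]+(p_2-\varphi-\nu)X
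=p_1d_1+\frac{n_1}{F'(a)}(1-\Gamma)X\le p_1d_1 .
\]

We then prove part 2. Fix $p_0\in(0,p_2)$ and consider the plan $(g,p_0g,p)$. Hold provider 1's speed at $s_1$, and let $p$ and the rival's speed $\hat s$ range over a small neighborhood of $(p_1,s_2)$. Users for whom $\gamma=g/u$ is small behave as follows. Values in $(p_0,b_\gamma)$ buy the plan and stop at the cap. Values in $(b_\gamma,a_\gamma)$ choose the rival. Higher values buy the plan and consume fully. Here
\[
b_\gamma=p_2+\frac{\gamma(p_2-p_0)}{\hat s-\gamma},\qquad
a_\gamma=\frac{ps_1-p_2\hat s-\gamma(p-p_0)}{s_1-\hat s}.
\]
Loads and revenue per unit of demand are bounded for all $\gamma$, and continuously differentiable in $(\gamma,p,\hat s)$ for small $\gamma$. Let $\tau=\E_u\gamma$, which is $g$ divided by the mean demand. For each $\delta>0$,
\[
\E_u[\gamma\one_{\{\gamma>\delta\}}]=\tau\,\mu(u<g/\delta)=o(\tau).
\]
So the averages of these quantities equal their values at $\gamma=\tau$ up to $o(\tau)$, uniformly on the neighborhood.

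Use $\hat a=a_\tau$ as the unknown in place of $p$. Let $z_1=F(p_2)-F(p_0)$ and $z_2=F'(p_2)(p_2-p_0)$. An equilibrium with load $d_1$ is a solution of
\begin{align*}
s_1(1-F(\hat a))-d_1&=-\tau z_1+o(\tau),\\
\hat s\,(F(\hat a)-F(p_2))+c_2\ln\hat s&=\tau z_2+o(\tau).
\end{align*}
The error terms are continuous in $(\hat a,\hat s)$, because ties have measure zero. The left sides vanish at $(a,s_2)$ and have an invertible triangular Jacobian there. Applying their local inverse and Brouwer's theorem gives a solution with
\[
\hat a-a=\frac{\tau z_1}{s_1F'(a)}+o(\tau),\qquad
\hat s-s_2=\frac{\tau\eta}{n_2}\Big(z_2-\frac{s_2}{s_1}z_1\Big)+o(\tau).
\]
By Theorem \ref{thm:unique}, this is the equilibrium of the resulting plan. Its revenue is
\[
(1-F(\hat a))\big[p_2\hat s+\hat a(s_1-\hat s)\big]+\tau p_0z_1+o(\tau)=p_1d_1+\tau z_1G+o(\tau),
\]
where
\[
G=p_0-p_1+\Big(1-\frac{s_2}{s_1}\Big)\frac{n_1}{F'(a)}-\nu\Big(\frac{z_2}{z_1}-\frac{s_2}{s_1}\Big).
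\]
As $p_0\uparrow p_2$, we have $z_2/z_1\to1$. By (\ref{eq:duo}) and (\ref{eq:gamma}), $G$ tends to $(1-s_2/s_1)\,n_1(1-\Gamma)/F'(a)>0$. Fix $p_0$ with $G>0$ and take $g$ small. This argument used only continuity and positivity of $F'$.

We finally prove part 3. Let $D_j(n)$ be the load of provider $j$ at share $n$ when nobody is capped. It is increasing and concave, with derivative $e^{-q}/(1+q)$. As a monopolist, provider 1 does best with PAYG by Theorem \ref{thm:payg}. At share $n$ it earns $M(n)=D_1(n)r(n)$, which is strictly concave.

Against $p_2$, every share $n$ near $n_1$ is attained by the price in (\ref{eq:duo}). It earns
\[
\Pi(n)=M(n)-n\,\hat s(n)\,(r(n)-p_2),
\]
where $\hat s(n)$ is the rival's speed at share $n_0-n$. Since $\hat s'(n_1)=s_2\eta/n_2$, the condition $\Pi'(n_1)=0$ reads
\[
M'(n_1)=s_2n_1(\Gamma-1)/F'(a).
\]
Hence $\Gamma<1$ exactly when $n_1$ exceeds the maximizer of $M$. \QEDA

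\textbf{Proof of Corollary \ref{cor:sharp}:} Sufficiency is Theorem \ref{thm:payg}. For necessity, let $I=1$ and $c_1>c_2$. Let all other rivals charge the price one, so that they carry no load. Any $0<q_1<q_2$ with $n_1+n_2<1$ is the equilibrium of the prices (\ref{eq:duo}). Fix $\lambda\in(c_2/c_1,1)$, put $q_1=\lambda q_2$, and let $q_2\to0$. Then $a,p_2\to1$ and $\Gamma\to c_2/(\lambda c_1)<1$.

By Theorem \ref{thm:cap}, some capped plan carries the load $d_1$ at an average price above $p_1$. Every PAYG price above $p_1$ carries a smaller load, because the price in (\ref{eq:duo}) decreases in $n_1$ when $p_2$ is fixed. So the conclusion of Theorem \ref{thm:payg} fails.

If $F'$ is strictly decreasing, then $F'(a)(a-p_2)<n_2$. Take $n_2=1/3$ and $n_1$ slightly smaller, so that $F'(a)(a-p_2)<n_1$. For large equal capacities, $q_2$ is small and $\Gamma<1$. The same argument applies. \QEDA

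\textbf{Proof of Proposition \ref{prop:examples}:} For uniform values and $p_1\ge p_2$, equations (\ref{eq:duo}) become
\begin{equation}\label{eq:uniform}
1-p_2=n_1+n_2,\qquad s_1(1-p_1)=d_1+d_2 .
\end{equation}

For part 1, define $Q$ by $c_1Q^2e^Q=1$, and put $\delta=1/Q$, $q_j=Q+x_j$ and $p_j=1-\delta z_j$. Then (\ref{eq:uniform}) reads
\[
z_2=(1+\delta x_1)e^{x_1}+(1+\delta x_2)e^{x_2},\qquad z_1=(2+\delta x_1+\delta x_2)e^{x_1}.
\]
Provider $j$ maximizes $R_j/c_j-Q=x_j-z_j(1+\delta x_j)$. For $z_1\le z_2$ in $[1/10,5]$, the system has a solution that is smooth in $(z_1,z_2,\delta)$ near $\delta=0$. Subtracting the equations shows that $x_1\le x_2$, so this solution is the market equilibrium.

At $\delta=0$, the payoff of $z$ against $z'$ is $\ln(z/2)-z$ for $z\le z'$, and $\ln(z-z'/2)-z$ for $z\ge z'$. The unique best response to $3/2$ is $1$, because $-1-\ln2>-7/4$. The unique best response to $1$ is $3/2$, with payoff $-3/2$. Both maxima have negative second derivatives, and the two first-order conditions have an invertible triangular Jacobian. By the implicit function theorem and uniform convergence of payoffs, a nearby pair consists of mutual best responses within $[1/10,5]$ for small $\delta$.

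Outside this range, use $n_j\le(1-p_j)^+$, that is, $(1+\delta x_j)e^{x_j}\le z_j^+$. The payoff is at most $\ln5-5$ for $z_j\ge5$, and at most $-\ln10+o(1)$ for $z_j\le1/10$. Both bounds are below the equilibrium payoffs. Corollary \ref{cor:equal} completes part 1.

For part 2, fix a large $Q$, and set $q_1=Q^{-2}$, $q_2=Q$ and $\rho=s_2/s_1$. By (\ref{eq:uniform}), the providers' first-order conditions are
\[
\frac{1-n_1}{1+q_1}-n_1=\rho\Big(n_2-\frac{n_1}{1+q_2}\Big),\qquad 1-n_1=n_2(2+q_2-\rho k),
\]
where $k=(c_1+d_1)/(c_1+d_1+d_2)$. For each $k\in[0,1]$, this linear system has a solution with $n_1=1/2+O(Q^{-2})$ and $n_2\sim1/(2Q)$. Define $d_j=n_js_j$ and $c_j=d_j/q_j$, and choose a consistent $k$ by the intermediate value theorem. Define the prices by (\ref{eq:uniform}). Both tend to $1/2$. Moreover,
\[
(1+Q)n_2=\tfrac12-\tfrac1{2Q}+O(Q^{-2})<n_1,
\]
so $\Gamma=n_2/n_1+Q/(1+Q)<1$. By Theorem \ref{thm:cap}, it remains to show that both prices are best responses among PAYG prices. We have $c_1\sim Q^2/2$ and $c_2\sim e^{-Q}/(2Q^2)$. At any prices, provider 1 therefore has congestion $O(Q^{-2})$ and provider 2 has load $O(e^{-Q})$.

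Provider 1 earns at most $M(n)=D_1(n)(1-n)$ at any share $n$, and now earns $M(n_1)-O(e^{-Q})$. Since $M''\le-1$ and $M'(n_1)=O(e^{-Q})$, a better price would need $|n-n_1|=O(e^{-Q/2})$. In this range the rival keeps a share of at least $n_2(1-o(1))$ and remains slower. Revenue there is $M(n)-nD_2(1-p_2-n)$. The second derivative of the last term is $o(1)$, so revenue is concave in this range and is maximized at its stationary point $n_1$.

If provider 2 charges at least $p_1$, its congestion is at most that of provider 1. It then earns $O(c_2Q^{-2})$, which is below its present revenue $p_2c_2Q$. At any lower price, provider 1 keeps a positive load, since otherwise the rival's load would be at least $1-p_1$. So (\ref{eq:uniform}) applies. Its second equation makes $d_1$, and hence $n_1$, a convex function of $d_2$, with
\[
|dn_1/dd_2|<(1+q_1)e^{q_1}\le dn_2/dd_2 .
\]
Thus the price $1-n_1-n_2$ is concave and decreasing in $d_2$. Revenue is concave in $d_2$, and its stationary point is a maximum. \QEDA

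\textbf{Proof of Theorem \ref{thm:large}:} Let $i$ minimize $\E R_i/c_i$, and put $\kappa=\epsilon+\E R_i/c_i$ and $\Delta_0=\Delta-\epsilon C$. Then
\begin{equation}\label{eq:revenue}
(\kappa-\epsilon)C\le\sum_j\E R_j\le1,
\end{equation}
so $\kappa\le\epsilon+1/C$. We first show that
\begin{equation}\label{eq:utility}
\int\big(u\psi_\kappa(v)-\E U\big)^+d\mu\le\Delta_0 .
\end{equation}
We may assume $\kappa>0$. Otherwise, apply the argument with a positive number in place of $\kappa$ and let it decrease to zero.

For $k=1,\dots,K-1$, define
\[
\alpha_k=\frac{k\pi}{2K},\qquad x_k=\sin^2\alpha_k,\qquad z_k=-\ln x_k,\qquad \ell_k(v)=x_k(v-\kappa/z_k)^+ .
\]
Let provider $i$ switch to the price $\kappa/z_k$, and let $q'$ and $U'$ be its resulting congestion and the resulting utilities. Its revenue is $c_i\kappa q'/z_k$, so stability gives $\E q'\le z_k$. In every realization,
\[
U'\ge ue^{-q'}(v-\kappa/z_k)^+\ge u\ell_k(v)(1+z_k-q').
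\]
The last expression is non-positive when $q'>1+z_k$. Hence
\[
U+(U'-U)^+\one_{\{q'\le1+z_k\}}\ge u\ell_k(v)(1+z_k-q').
\]
Take expectations and apply Proposition \ref{prop:influence}. Since $x_k\ge(k/K)^2$,
\[
\int(u\ell_k(v)-\E U)^+d\mu\le2c(1+z_k)e^{1+z_k}\le2ec\,(1+2\ln K)K^2/k^2 .
\]
The sum of these bounds over $k$ is at most $9cK^2(1+2\ln K)$. To obtain (\ref{eq:utility}), it suffices to show that $\psi_\kappa\le\max_k\ell_k+20K^{-2}$.

Fix $v>0$ and let $z$ attain $\psi_\kappa(v)$. Its first-order condition is $\omega\triangleq v-\kappa/z=\kappa/z^2$, and $\omega\le1$. Write $x=e^{-z}=\sin^2\alpha$ with $0<\alpha<\pi/2$. If $\alpha<\pi/(2K)$, then $\psi_\kappa(v)\le x<20K^{-2}$. Otherwise, take the largest $\alpha_k\le\alpha$ and put $h=z_k-z\ge0$. Then $v-\kappa/z_k=\omega(1+h-h^2/z_k)$, so
\[
\psi_\kappa(v)-\ell_k(v)\le x\big[1-e^{-h}(1+h)+e^{-h}h^2/z_k\big].
\]
Both $1-e^{-h}(1+h)$ and $e^{-h}h^2$ are at most $(1-e^{-h})^2$, and $z_k\ge1-x_k$. Also,
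\[
x-x_k=\sin(\alpha-\alpha_k)\sin(\alpha+\alpha_k)\le(\pi/K)\sin\alpha\cos\alpha_k .
\]
It follows that
\[
\psi_\kappa(v)-\ell_k(v)\le\frac{2(x-x_k)^2}{x(1-x_k)}\le\frac{2\pi^2}{K^2}<\frac{20}{K^2}.
\]
This proves (\ref{eq:utility}). Welfare is the sum of revenues and utilities, so (\ref{eq:revenue}) and (\ref{eq:utility}) give
\begin{equation}\label{eq:lower}
\E S\ge\kappa C+\int u\psi_\kappa(v)\,d\mu-\Delta .
\end{equation}

Next consider any feasible assignment. Put $\theta=y/(us_j)\in[0,1]$ for a subscriber of $j$, and $\theta=0$ for an abstainer. If $q_j>0$, each subscriber of $j$ satisfies $vy-\kappa y/q_j\le\theta u\psi_\kappa(v)$, and $y/q_j$ integrates to $c_j$ over these subscribers. Therefore
\begin{equation}\label{eq:upper}
S\le\kappa C+\int\theta u\psi_\kappa(v)\,d\mu .
\end{equation}
Since $\psi_\kappa\ge0$, part 1 follows from (\ref{eq:lower}) and (\ref{eq:upper}).

By (\ref{eq:revenue}) and (\ref{eq:upper}), $\int(\E U-u\psi_\kappa)\,d\mu\le\epsilon C$. Together with (\ref{eq:utility}), this bounds the integral in part 2 by $2\Delta_0+\epsilon C\le2\Delta$.

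Finally, (\ref{eq:lower}) and (\ref{eq:upper}) give $\E\int(1-\theta)u\psi_\kappa\,d\mu\le\Delta$. We have $H\le\int(1-\theta)u\,d\mu$, and $\psi_\kappa(v)\ge(\delta/2)e^{-2\kappa/\delta}$ for $v\ge\delta$. Splitting the integral at $v=\delta$ proves part 3. \QEDA

\end{document}
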